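\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\topr}{\stackrel{p}{\to}}
\DeclareMathOperator{\cov}{Cov}

\title{\bf Limit Theory for the Self-normalized Test of a Functional Parameter via Scale Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample splitting combined with self-normalization (SS-SN) gives a bandwidth-free test for a function-valued parameter of a stationary time series. Zhang and Shao (2026) established its limiting null distribution, its local power and its consistency by three separate calculations.

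We obtain all three results from one exact identity: the statistic is a fixed, scale invariant ratio evaluated at noise plus signal. A convergent signal is handled by the continuous mapping theorem, and a divergent signal by dividing by its norm. The argument also shows that the limiting projected variance is almost surely positive, which the earlier proof needs but does not check, and it covers composite null hypotheses. We spell out the regularity conditions that the earlier proof uses tacitly, and show by example that the theorem fails without them.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many questions about a time series concern a whole function, such as its marginal distribution function or its spectral distribution function. The limiting law of a natural test statistic then depends on the unknown serial dependence. It can be approximated by the block bootstrap \citep{kunsch} or by subsampling \citep{pr}, at the price of choosing a block length.

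Self-normalization avoids this choice by dividing the statistic by a random quantity that carries the same unknown scale. It was developed for finite-dimensional parameters by \cite{kvb}, \cite{lobato} and \cite{shao10}; \cite{shao15} gives a survey. For independent data, \cite{kr} reduced a large testing problem to a scalar one by projecting one part of the sample on a direction learned from the other part. \cite{gws} and \cite{zs24} combined the two devices for vector time series.

\cite{zs26}, henceforth ZS, carried this SS-SN method over to functional parameters. Their main result, Theorem 1, describes the test under the null and under alternatives of every magnitude. Related tests based on averages in a reproducing kernel Hilbert space have been studied by \cite{gs} and \cite{xie}. The theorem of ZS also allows nonlinear estimators, such as sample quantiles and integrated periodograms, and theirs is the only proof of it that we know.

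In this article we give a simpler proof. We collect the estimation errors in a single element $\xi_n$ of a Hilbert space and write the statistic exactly as
\[
T_n=\Psi(\xi_n+\eta_n),
\]
where the signal $\eta_n$ is deterministic, $\Psi$ does not depend on $n$, and $\Psi(\lambda y)=\Psi(y)$ for $\lambda>0$. This has three consequences. (a) Only one weak limit has to be established, that of $\xi_n$. The null, local alternatives and negligible alternatives become a single case, and the limit of $T_n$ is read off from an almost sure identity. (b) Consistency needs no separate analysis of the self-normalizer. After division by the size of the signal the noise vanishes, and the denominator of $\Psi$ vanishes with it. (c) The theorem for a composite null follows because estimating the nuisance parameter changes the linearized $\xi_n$ only by $o_p(1)$.

The probabilistic idea that we retain is to condition on the first subsample in the limit, so that the unknown scale cancels. It is taken from ZS and \cite{zs24}, and conditioning on one half of the data already underlies \cite{kr}. Self-normalization in Hilbert spaces also appears in \cite{dkv} and \cite{gs}. Our contribution is the reduction above, which uses the conditioning idea once and removes the calculations around it.

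Section~\ref{sec:simple} presents the identity and the main theorem, Section~\ref{sec:comp} treats the composite null, and Section~\ref{sec:end} concludes. The supplement discusses the assumptions and contains the proofs.

We write $\tod$ and $\topr$ for convergence in distribution and in probability. The symbol $\rightsquigarrow$ denotes weak convergence, to a tight Borel limit as usual, in a space $\ell_\infty$ of bounded functions. The symbols $\li\cdot,\cdot\ri$ and $\|\cdot\|$ refer to $L^2$ spaces with Lebesgue measure or to their products. Processes are jointly measurable, the differences of functions that enter a statistic are square integrable, and a positive number divided by zero is $+\infty$. A standard Brownian motion is denoted by $B$.

\section{Testing a functional parameter}\label{sec:test}

Let $\{X_t\}_{t\in\Z}$ be strictly stationary, and let $F:\Omega\to\R$ be a function determined by its law, where $\Omega$ is either a compact subset of $\R^s$ or all of $\R^s$. Let $F_{i:k}$ be an estimator of $F$ computed from $X_i,\dots,X_k$. Fix $\alpha\in(0,1)$ and put $a=\lfloor n\alpha\rfloor$ and $m=n-a$. Under alternatives the law of the series, and hence $F$, may change with $n$.

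\subsection{Limit theory for simple null}\label{sec:simple}

To test $H_0:F=F_0$ for a given $F_0$, ZS use
\[
P_\alpha=\frac{a}{\sqrt n}(F_{1:a}-F_0),\qquad S_k=\li P_\alpha,F_{a+1:k}-F_0\ri,\qquad
T_n=\frac{\sqrt m\,S_n}{\big\{m^{-2}\sum_{j=1}^m j^2(S_{a+j}-S_n)^2\big\}^{1/2}}.
\]
We separate the signal $c_n=\sqrt n(F-F_0)$ from the noise $\xi_n=(A_n,Z_n,K_n)$, where
\begin{gather*}
A_n=\frac{a}{\sqrt n}(F_{1:a}-F),\qquad Z_n=\sqrt m\,(F_{a+1:n}-F),\\
K_n(t,\cdot)=\frac{j}{\sqrt m}(F_{a+1:a+j}-F_{a+1:n})\quad\text{for }\frac{j-1}{m}<t\le\frac jm,\quad j=1,\dots,m.
\end{gather*}
Thus $\xi_n$ is a linear function of the errors $F_{i:k}-F$, with values in the separable Hilbert space $\HH=L^2(\Omega)\times L^2(\Omega)\times L^2((0,1]\times\Omega)$. For $(p,z,K)\in\HH$ let
\[
(Kp)(t)=\li K(t,\cdot),p\ri,\qquad \Psi(p,z,K)=\frac{\li p,z\ri}{\|Kp\|}.
\]
Since $\|Kp\|\le\|K\|\|p\|$, the map $\Psi$ is continuous wherever $Kp\ne0$. It is unchanged when $(p,z,K)$ is multiplied by a positive number. By the definitions,
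\[
P_\alpha=A_n+\frac an c_n,\qquad
\sqrt m\,S_n=\Big\li P_\alpha,Z_n+\sqrt{\frac mn}\,c_n\Big\ri,\qquad
\frac1{m^2}\sum_{j=1}^m j^2(S_{a+j}-S_n)^2=\|K_nP_\alpha\|^2.
\]
In other words,
\begin{equation}\label{eq:key}
T_n=\Psi(\xi_n+\eta_n),\qquad \eta_n=\Big(\frac an\,c_n,\ \sqrt{\frac mn}\,c_n,\ 0\Big).
\end{equation}

Our first assumption is Assumption 1 of ZS. Let $\Gamma=\{(r,t):0\le r\le t\le1\}$.

\begin{assumption}[FCLT]\label{as:fclt}
In $\ell_\infty[\Gamma\times\Omega]$,
\[
G_n(r,t,x):=\frac{\lfloor nt\rfloor-\lfloor nr\rfloor+1}{\sqrt n}\big[F_{\lfloor nr\rfloor:\lfloor nt\rfloor}(x)-F(x)\big]\rightsquigarrow G(r,t,x):=H(t,x)-H(r,x).
\]
Here $H$ is centered Gaussian, $\cov[H(r,x),H(t,y)]=\min\{r,t\}C(x,y)$, and $\int_\Omega C(x,x)dx<\infty$.
\end{assumption}

The second records what the proof in ZS uses without stating it. For $y\in\HH$, let $y^M$ be obtained by multiplying each component of $y$ by $\id(|x|\le M)$.

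\begin{assumption}\label{as:reg}
(a) The limit is not zero: $\int_\Omega C(x,x)dx>0$.

(b) No noise escapes to infinity: $\lim_{M\to\infty}\limsup_{n\to\infty}P(\|\xi_n-\xi_n^M\|>\epsilon)=0$ for every $\epsilon>0$. This is automatic when $\Omega$ is compact.
\end{assumption}

Put $V=\{\int_0^1[B(t)-tB(1)]^2dt\}^{1/2}$ and $U_1=B(1)/V$. The level $\gamma$ test rejects when $T_n$ exceeds the $(1-\gamma)$ quantile of $U_1$. The law of $U_1$ has no atoms, because $B(1)$ is independent of $V$. The next result is Theorem 1 of ZS. Our proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:fclt} and \ref{as:reg} hold. (i) Under $H_0$, $T_n\tod U_1$. (ii) Along a sequence of alternatives, the following statements hold.
\begin{enumerate}
\item If $\|c_n\|\to\infty$, then $T_n\topr\infty$ and the power tends to one.
\item If $c_n\to c$ in $L^2(\Omega)$, then $(P_\alpha,T_n)\tod(\wt c,\wt U_1)$ in $L^2(\Omega)\times\R$, where
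\[
\wt c=H(\alpha,\cdot)+\alpha c,\qquad
\wt U_1=\frac{B(1)+\sqrt{1-\alpha}\,\li\wt c,c\ri/\sqrt{C^A}}{V}.
\]
Here $B$ is independent of $\wt c$, and $C^A=\int_\Omega\int_\Omega\wt c(x)C(x,y)\wt c(y)dxdy$ is almost surely positive. If also $c_n\to c$ in $\ell_\infty[\Omega]$, then $P_\alpha\rightsquigarrow\wt c$ in that space.
\item If $\|c_n\|\to0$, then $T_n\tod U_1$ and the power tends to $\gamma$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rk:reading}
ZS list only Assumption~\ref{as:fclt}, and they do not specify how $c_n$ converges in (ii).2. Their proof divides by the projected variance, which requires Assumption~\ref{as:reg}(a). It also uses limits of integrals over $\Omega$ that are together equivalent to Assumption~\ref{as:reg}(b), by Proposition~\ref{pr:equiv} below. The theorem is false if either part is dropped, or if $c_n\to c$ only pointwise; see Examples \ref{ex:zero}--\ref{ex:pointwise}. We do not require $C$ to be continuous or strictly positive definite.
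\end{remark}

\begin{remark}
The proof of (ii).1 uses only $\|\xi_n\|=o_p(\|c_n\|)$. Consistency therefore does not depend on a Gaussian limit or on asymptotic independence of the two subsamples.
\end{remark}

\begin{remark}
The vector-valued and weighted versions in Remarks 2 and 4 of ZS have the same proof, with the assumptions read in the corresponding space. For an $\R^d$-valued parameter, replace $\Omega$ by $d$ disjoint copies of itself. For a locally integrable weight $w\ge0$, replace $dx$ by $w(x)dx$.
\end{remark}

\subsection{Limit theory for composite null}\label{sec:comp}

Now let the null be $F=F_0(\cdot;\theta_0)$ for an unknown finite-dimensional $\theta_0$, and let $\hat\theta_{i:k}$ be computed from $X_i,\dots,X_k$. The statistic $T_n'$ and direction $P'_\alpha$ of ZS are obtained from $T_n$ and $P_\alpha$ by replacing every $F_{i:k}-F_0$ with $F_{i:k}-F_0(\cdot;\hat\theta_{i:k})$. Let $\theta^*$ be the centering value of the estimator, equal to $\theta_0$ under the null. Suppose that the gradient $\nabla F_0(x;\theta^*)$ in $\theta$ exists, and put
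\begin{align*}
L_{i:k}&=F_{i:k}-F-\nabla F_0(\cdot;\theta^*)^\top(\hat\theta_{i:k}-\theta^*),\\
R_{i:k}&=F_0(\cdot;\hat\theta_{i:k})-F_0(\cdot;\theta^*)-\nabla F_0(\cdot;\theta^*)^\top(\hat\theta_{i:k}-\theta^*).
\end{align*}

\begin{assumption}\label{as:comp}
Assumptions \ref{as:fclt} and \ref{as:reg} hold with $L_{i:k}$ in place of $F_{i:k}-F$, for a limit $H'$ with kernel $C'$. Moreover, for $N\in\{a,m\}$,
\[
N\|R_{1:N}\|^2+N^{-2}\sum_{j=1}^Nj^2\|R_{1:j}\|^2=o_p(1).
\]
\end{assumption}

This is Assumption 2 of ZS, completed as in Remark~\ref{rk:reading}, with their remainder condition applied at the two subsample sizes. The next result is their Theorem 2. It is proved in Appendix~\ref{app:comp}.

\begin{theorem}\label{th:comp}
Under Assumption~\ref{as:comp}, every conclusion of Theorem~\ref{th:main} holds for $P'_\alpha$ and $T_n'$, with $c_n=\sqrt n[F-F_0(\cdot;\theta^*)]$ and with $H',C'$ in place of $H,C$.
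\end{theorem}

\section{Summary and conclusion}\label{sec:end}

The size, local power and consistency of the SS-SN test all follow from the identity (\ref{eq:key}) and the convergence of its noise term. Continuity of the ratio gives the limiting distributions, and scale invariance gives consistency. On an unbounded domain a uniform FCLT is not enough, and the tails of the estimation error must also be controlled. The change-point test of ZS uses a different statistic and has not been considered here.

\newpage
\begin{center}{\large\bf SUPPLEMENT}\end{center}

Appendix~\ref{app:verify} checks the tail condition for linear estimators. Appendix~\ref{app:compare} compares our proof and assumptions with those of ZS. Appendix~\ref{app:proofs} contains the proofs; those of the two theorems use nothing from the first two appendices.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

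\section{Verification of Assumption \ref{as:reg}(b) on an unbounded domain}\label{app:verify}

\begin{example}
Let $F(x)=\E g(X_1,x)$, and let $F_{i:k}(x)$ be the average of $g(X_t,x)$ over $i\le t\le k$. Suppose that
\[
\sum_{h\in\Z}|\cov[g(X_0,x),g(X_h,x)]|\le\rho(x)
\]
for an integrable $\rho$ not depending on $n$. A sum of $j$ consecutive terms has variance at most $j\rho(x)$. The three components of $\xi_n$ therefore have pointwise second moments at most $\rho(x)$, $\rho(x)$ and $4\rho(x)$. Hence $\E\|\xi_n-\xi_n^M\|^2\le6\int_{|x|>M}\rho(x)dx$, which gives Assumption~\ref{as:reg}(b).

For the empirical distribution function of a fixed real-valued series, take $\rho=(1+2\sum_{h\ge1}\rho_h)F(1-F)$, where $\rho_h$ is the maximal correlation of $X_0$ and $X_h$. This is integrable if $\sum_h\rho_h<\infty$ and $\E|X_0|<\infty$.
\end{example}

\section{Comparison with Zhang and Shao (2026)}\label{app:compare}

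The proof in Appendix D.1 of ZS passes to the limit and conditions twice, once under the null and once under local alternatives. It identifies the two limits through chains of seven and five equalities. For consistency, it expands the numerator into four terms, bounds the self-normalizer by two more, and uses four auxiliary weak limits. Step 2 of Appendix~\ref{app:main} replaces both chains, and Step 3 replaces the consistency calculation. Step 1 and the positivity of $C^A$ supply details that ZS leave out.

We turn to the assumptions. In their proof of part (ii).1, ZS use the distributional limits of $\|A_n\|^2$ and $\|K_n\|^2$, and they treat $\|Z_n\|^2$ by analogy when bounding their term $N_3$. The following result, proved in Appendix~\ref{app:equiv}, shows that Assumption~\ref{as:reg}(b) asks for nothing more. The limit $(A,Z,K)$ is defined in (\ref{eq:limit}).

\begin{proposition}\label{pr:equiv}
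Under Assumption~\ref{as:fclt}, Assumption~\ref{as:reg}(b) holds if and only if $\|A_n\|\tod\|A\|$, $\|Z_n\|\tod\|Z\|$ and $\|K_n\|\tod\|K\|$.
\end{proposition}

None of the three conditions in Remark~\ref{rk:reading} can be omitted. Below, $e(x)=\id(-1\le x<0)$, the $\varepsilon_t$ are independent $N(0,1)$ variables, $\bar\varepsilon_{i:k}$ is their average over $i\le t\le k$, and $F_0=0$.

\begin{example}[Zero limit]\label{ex:zero}
Let $\Omega=[0,1]$, $F=0$ and $F_{i:k}\equiv1/(k-i+1)$. Assumption~\ref{as:fclt} holds with $H=0$. Here $S_{a+j}=n^{-1/2}/j$, so $T_n=\{m^{-1}\sum_{j=1}^m(1-j/m)^2\}^{-1/2}\to\sqrt3$ under the null.
\end{example}

\begin{example}[Escaping noise]
Let $\Omega=\R$, $X_t=\varepsilon_t$, $F=(\E X_1)e=0$ and
\[
F_{i:k}=\bar\varepsilon_{i:k}\,e+b_{k-i+1},\qquad b_N(x)=N^{-1}\id(0\le x\le N^2).
\]
The second term contributes at most $n^{-1/2}$ to $G_n$. By Donsker's theorem, Assumptions \ref{as:fclt} and \ref{as:reg}(a) hold with $H(r,x)=B(r)e(x)$. Take $\alpha=1/2$ and $n=2m$. Since $\li b_m,b_j\ri=j/m$ for $j\le m$,
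\[
y_j:=\frac{j\sqrt n}{m^2}S_{m+j}=\Big(\frac jm\Big)^2+\bar\varepsilon_{1:m}\,\frac1m\sum_{t=m+1}^{m+j}\varepsilon_t=\Big(\frac jm\Big)^2+o_p(1)
\]
uniformly in $j$. So under the null, along even $n$,
\[
T_n=\frac{y_m}{\{m^{-1}\sum_{j=1}^m(y_j-\frac jm y_m)^2\}^{1/2}}\topr\Big\{\int_0^1(t^2-t)^2dt\Big\}^{-1/2}=\sqrt{30}.
\]
\end{example}

\begin{example}[Mode of convergence of the signal]\label{ex:pointwise}
Let $X_t=(\varepsilon_t,n)$ in the $n$th experiment. For any prescribed sequence $c_n$, the estimator $F_{i:k}=\bar\varepsilon_{i:k}\,e+n^{-1/2}c_n$ of $F=n^{-1/2}c_n$ satisfies Assumptions \ref{as:fclt} and \ref{as:reg}. On $\Omega=[-1,1]$, the sequence $c_n=n\id(0<x<1/n)$ tends to zero pointwise. On $\Omega=\R$, the sequence $c_n=n^{-1/2}\id(0\le x\le n^2)$ tends to zero uniformly. In both cases $\|c_n\|^2=n$, so $T_n\topr\infty$ by part (ii).1, and the conclusion of (ii).2 fails.
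\end{example}

\section{Proofs of main results}\label{app:proofs}

We may take $H(0,\cdot)=0$. Define
\begin{equation}\label{eq:limit}
\begin{gathered}
W(t)=\frac{H(\alpha+(1-\alpha)t,\cdot)-H(\alpha,\cdot)}{\sqrt{1-\alpha}},\qquad \xi=(A,Z,K),\\
A=H(\alpha,\cdot),\qquad Z=W(1),\qquad K(t,\cdot)=W(t)-tW(1).
\end{gathered}
\end{equation}
Then $\E\|\xi\|^2\le3\int_\Omega C(x,x)dx<\infty$. For $u\in L^2(\Omega)$ put $\sigma^2(u)=\int_\Omega\int_\Omega u(x)C(x,y)u(y)dxdy$. By Fubini's theorem, each $\li u,H(r,\cdot)\ri$ lies in the closed linear span of the Gaussian family $H$, and covariances may be computed under the integral sign. It follows that $A$ and $W$ are independent, that $\li u,A\ri\sim N(0,\alpha\sigma^2(u))$, and that $\li u,W(\cdot)\ri$ is a Brownian motion with variance parameter $\sigma^2(u)$. We use a continuous $L^2(\Omega)$-valued version of $W$, which almost surely leaves $\xi\in\HH$ unchanged.

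Two textbook facts are needed, only to handle the rounding of time indices.
\begin{itemize}
\item[(F1)] A tight centered Gaussian element of $\ell_\infty$ has a totally bounded index set and almost surely uniformly continuous paths, both for its standard deviation semimetric \citep[Example 1.5.10]{vw}. For $G$, total boundedness gives $\kappa:=\sup_xC(x,x)^{1/2}<\infty$. The distance from $(r,t,x)$ to $(r',t',x)$ is at most $\kappa(|r-r'|^{1/2}+|t-t'|^{1/2})$, so $G$ is continuous in $(r,t)$ uniformly in $x$.
\item[(F2)] If $Y_n\rightsquigarrow Y$, and $g_n(y_n)\to g(y)$ whenever $y_n\to y$ with $y$ in a fixed Borel set containing $Y$ almost surely, then $g_n(Y_n)\rightsquigarrow g(Y)$ \citep[Theorem 1.11.1]{vw}.
\end{itemize}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\noindent\emph{Step 1: the noise converges.} For $t\in(0,1]$ let $j=\lceil mt\rceil$ and $W_n(t)=\sqrt{n/m}\,G_n(\frac{a+1}n,\frac{a+j}n,\cdot)$. Then
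\[
A_n=G_n(1/n,\alpha,\cdot),\qquad Z_n=W_n(1),\qquad K_n(t,\cdot)=W_n(t)-(j/m)W_n(1).
\]
The time arguments and the coefficients converge uniformly in $t$, so (F1) and (F2) give $\xi_n\rightsquigarrow\xi$ in the supremum norm. On a bounded set that norm controls the $L^2$ norm. Hence
\begin{equation}\label{eq:trunc}
\xi_n^M\tod\xi^M\quad\text{in $\HH$, for every $M$.}
\end{equation}
For a $1$-Lipschitz $f:\HH\to[0,1]$ we have $|\E f(\xi_n)-\E f(\xi_n^M)|\le\epsilon+P(\|\xi_n-\xi_n^M\|>\epsilon)$. Also $\xi^M\to\xi$ almost surely. By Assumption~\ref{as:reg}(b), therefore, $\xi_n\tod\xi$ in $\HH$.

\medskip
\noindent\emph{Step 2: a convergent signal.} Let $c_n\to c$ in $L^2(\Omega)$, and put $\wt c=A+\alpha c$. By Step 1,
\begin{equation}\label{eq:conv}
\xi_n+\eta_n\tod(\wt c,\ Z+\sqrt{1-\alpha}\,c,\ K).
\end{equation}

We first check that $C^A=\sigma^2(\wt c)>0$ almost surely. The set $\NN=\{u:\sigma(u)=0\}$ is a closed subspace, being the kernel of the bounded linear map $u\mapsto\li u,Z\ri\in L^2(P)$. It is proper, since the sum of $\sigma^2$ over an orthonormal basis is $\int_\Omega C(x,x)dx>0$. Choose $v\ne0$ orthogonal to $\NN$. Then $v\notin\NN$, so $\li v,\wt c\ri$ is normal with variance $\alpha\sigma^2(v)>0$. It is thus almost surely nonzero, which forces $\wt c\notin\NN$.

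Now define $B(t)=\li\wt c,W(t)\ri/\sigma(\wt c)$. Since $W$ is independent of $\wt c$, the conditional law of $B$ given $\wt c$ is that of a standard Brownian motion. So $B$ is a standard Brownian motion independent of $\wt c$, and almost surely
\[
\Psi(\wt c,\ Z+\sqrt{1-\alpha}\,c,\ K)=\frac{\sigma(\wt c)B(1)+\sqrt{1-\alpha}\,\li\wt c,c\ri}{\sigma(\wt c)V}=\wt U_1,
\]
with a positive denominator. By (\ref{eq:key}), (\ref{eq:conv}) and the continuous mapping theorem, $(P_\alpha,T_n)\tod(\wt c,\wt U_1)$. If $c_n\to c$ in $\ell_\infty[\Omega]$, Step 1 also gives $P_\alpha=A_n+(a/n)c_n\rightsquigarrow\wt c$. This proves (ii).2. Parts (i) and (ii).3 are the case $c=0$.

\medskip
\noindent\emph{Step 3: a divergent signal.} Let $\|c_n\|\to\infty$ and put $u_n=c_n/\|c_n\|$. By Step 1, $\xi_n/\|c_n\|\topr0$. Scale invariance turns (\ref{eq:key}) into
\[
T_n=\Psi\big(\alpha u_n+o_p(1),\ \sqrt{1-\alpha}\,u_n+o_p(1),\ o_p(1)\big),
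\]
where the $o_p(1)$ terms are in norm. As $\|u_n\|=1$, the numerator tends in probability to $\alpha\sqrt{1-\alpha}>0$ and the nonnegative denominator tends in probability to zero. Hence $T_n\topr\infty$, which is (ii).1. \qed

\subsection{Proof of Theorem \ref{th:comp}}\label{app:comp}

The statistic $T_n'$ is $T_n$ for the parameter $F-F_0(\cdot;\theta^*)$, the estimator $F_{i:k}-F_0(\cdot;\hat\theta_{i:k})$ and the null value zero. The estimation error is $L_{i:k}-R_{i:k}$. By linearity the noise in (\ref{eq:key}) is $\xi_n[L]-\xi_n[R]$, where the brackets indicate the errors from which the triple is built. Step 1 applies to $\xi_n[L]$, while
\[
\|\xi_n[R]\|^2\le a\|R_{1:a}\|^2+3m\|R_{a+1:n}\|^2+\frac2{m^2}\sum_{j=1}^mj^2\|R_{a+1:a+j}\|^2=o_p(1)
\]
by stationarity and Assumption~\ref{as:comp}. The noise thus converges in $\HH$ to the triple (\ref{eq:limit}) built from $H'$, and Steps 2 and 3 give all the conclusions in $L^2(\Omega)\times\R$. Since the remainder is controlled only in $L^2$, here as in ZS, the supplementary $\ell_\infty$ assertion of (ii).2 is to be read for the linearized direction $P'_\alpha+(a/\sqrt n)R_{1:a}$, for which it follows from Step 1. It passes to $P'_\alpha$ itself when $\sqrt n\sup_x|R_{1:a}(x)|\topr0$. \qed

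\subsection{Proof of Proposition \ref{pr:equiv}}\label{app:equiv}

Under Assumption~\ref{as:reg}(b), Step 1 gives $\xi_n\tod\xi$, and the three norms converge.

The converse is a distributional form of the argument behind Scheff\'e's lemma. Let $q_n$ be the squared norm of one component of $\xi_n$, and let $q_n^M\le q_n$ be that of its truncation. Define $q$ and $q^M$ from $\xi$ in the same way. We have $q_n\tod q$ by hypothesis, and $q_n^M\tod q^M$ by (\ref{eq:trunc}), which used only Assumption~\ref{as:fclt}. Since $e^{-q_n^M}-e^{-q_n}\ge e^{-q_n}(q_n-q_n^M)$, for all $\epsilon,\tau>0$,
\[
P(q_n-q_n^M>\epsilon)\le P(q_n\ge\tau)+\frac{e^\tau}{\epsilon}\,\E\big[e^{-q_n^M}-e^{-q_n}\big].
\]
The upper limit of the right side as $n\to\infty$ is at most $P(q\ge\tau)+\epsilon^{-1}e^\tau\E[e^{-q^M}-e^{-q}]$. Let $M\to\infty$ and then $\tau\to\infty$. Doing this for each of the three components gives Assumption~\ref{as:reg}(b). \qed

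\end{document}
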